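# The Exact Price of Assume-Guarantee Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

Assume-guarantee reinforcement learning solves one game for each of the $n$ components of a network and multiplies their values to bound the probability of satisfying a specification. We determine how much this bound can gain from a better contract. The value vectors that contracts can guarantee form a region of $[0,1]^n$. We prove that *the volume of this region equals the satisfaction probability*, for every network and every Borel specification. Consequently, the best product $c$ and the optimal probability $P$ satisfy
$$c\le P\le c\sum_{j<n}\frac{\ln^j(1/c)}{j!}.$$
Both inequalities are sharp for all $n$ and $c$, the second already on a path of three-state components. The controller with the best product may succeed with probability $0.61^n$ while another succeeds with probability at least $1-0.83^n$. Combining several contracts closes the gap for a given controller, and $(\Theta(\sqrt n/\delta))^{n-1}$ contracts are necessary and sufficient for error $\delta$. We also characterize the graphs on which contracts over individual trajectories are sound, and those on which they retain the volume identity.

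## 1 Introduction

A network of stochastic components can be certified one component at a time. Kazemi et al. (2024) give each component a contract, let it play against an adversary that stands in for its neighbors, and multiply the values of these games. The product bounds the probability of global success from below, and reinforcement learning (RL) can maximize each factor separately. When the bound is poor, the natural response is to look for another contract. *How close to the true probability can the best contract bring the bound?* We answer this question exactly.

Consider nine generators that must keep a site powered until a deadline. Only one runs at a time. It fails at a constant rate, and then the next one starts. A natural contract divides the mission among the generators and asks each to survive its share. However the time is divided, the product of the survival probabilities is the probability that *one* generator lasts the entire mission. When the site is $99\%$ reliable, that product is about $3\%$.

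We show that no contract does better on this example, and that no nine-component network is worse. Both facts come from considering all contracts at once. A contract with values $v_1,\dots,v_n$ defines the box $\prod_i[0,v_i]$, whose volume is the product bound. The union of all these boxes has volume exactly equal to the satisfaction probability. The loss of the product rule is therefore the loss from replacing a region by its largest box.

The closest earlier result is the theorem of Alon et al. (2022) on identifying a deviating player. For two components and failure probability $\varepsilon\le1/4$, it implies that the best product is at least $(1-2\sqrt\varepsilon)^2$. We obtain the exact worst case for every probability and every number of components.

**Contributions.**

1. We prove the volume identity (Theorem 1). It covers unbounded horizons and all of linear temporal logic (LTL).
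2. We determine the possible gaps between the best product and the optimal probability, and the worst-case quality of the controller that maximizes the product (Theorem 2).
3. We obtain a rule that combines several contracts and is complete in the limit. We determine how many contracts it needs, up to a constant in the base of the exponent (Theorem 3).
4. We show that contracts over individual trajectories are sound exactly on acyclic graphs, and satisfy the identity exactly on forests directed away from their roots (Theorem 4). This corrects one statement of Kazemi et al.

The longer proofs appear in the appendix.

## 2 Problem Statement

Throughout, $n\ge2$. For $v\in[0,1]^n$, the *box* $[0,v]$ is $\prod_i[0,v_i]$. A *staircase* is a finite, possibly empty, union of boxes. We write
$$F_n(c)=\operatorname{vol}\Big\{u\in[0,1]^n:\prod_i u_i\le c\Big\}=c\sum_{j=0}^{n-1}\frac{\ln^j(1/c)}{j!}.$$
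The formula holds because $-\ln u_i$ is exponentially distributed when $u_i$ is uniform. With $F_n(0)=0$, this function is an increasing bijection of $[0,1]$.

### 2.1 Network of Markov Decision Processes

We use the model of Kazemi et al. The components are the vertices $1,\dots,n$ of a directed graph without self-loops. Component $i$ has a finite state set $S_i$, an initial state, and finitely many actions. In each round the components draw their next states independently. The distribution used by $i$ depends on its state, its action, and the states of its predecessors.

A policy $\mu_i$ selects an action from the states in the completed rounds. Restrictions on communication are expressed by a class $\Pi=\Pi_1\times\dots\times\Pi_n$ of admissible policies.

We list the draws of each round in a fixed order, so a *run* is a word
$$s_1(1)\cdots s_n(1)\;s_1(2)\cdots s_n(2)\cdots .$$
A *history* is a finite prefix of such a word, whether or not it has positive probability. The empty history is $h_0$. Component $i$ *owns* $h$ if the next letter is a state of $i$. The distribution $p(\cdot\mid h)$ of that letter is then determined by $\mu_i$ and the dynamics of $i$. These distributions define the law $\mathbb P^\mu$ of the network.

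### 2.2 Specifications and Contracts

A specification $\phi$ is a Borel set of runs. Examples include LTL formulas and conjunctions of local objectives given by deterministic finite automata (DFAs).

**Definition 1 (Contract).** A *contract* for $\phi$ is a tuple $W=(W_1,\dots,W_n)$ of Borel sets of runs with $\bigcap_iW_i\subseteq\phi$. In the game of component $i$, letters at histories owned by $i$ are drawn from $p$. An environment $\tau$ chooses all other letters, possibly at random, knowing the history. The *local value* is
$$v_i(W)=\inf_\tau\mathbb P^{\mu_i,\tau}(W_i).$$

Typically $W_i$ says that $i$ keeps its guarantee for as long as its assumptions hold. The following special case makes this explicit.

**Definition 2 (Inductive contract).** Let $K\ni h_0$ be a prefix-closed set of histories such that every run with all its prefixes in $K$ satisfies $\phi$. If a run leaves $K$, the component whose letter first takes it outside is *at fault*. The *inductive contract* of $K$ lets $W_i$ be the set of runs on which $i$ is not at fault.

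**Remark.** The two-component dynamic program of Kazemi et al. fits Definition 1. Their environment may use any label on which the neighbor's automaton has a transition. Let $W_i$ contain the runs on which both automata accept, and those on which the neighbor is the first to produce a label without a transition. Only one component can be first, so this is a contract. Their environment sees the component's current state before choosing, and thus knows at least as much as ours. Their values are therefore at most $v_i(W)$, and our limits on the product apply to their method.

### 2.3 Problem Definition

For fixed policies $\mu$, define the *contract region* and the *best certificate* by
$$R^\mu=\bigcup_W\,[0,v(W)],\qquad c^\mu=\sup_W\prod_iv_i(W).$$
Let $c^*=\sup_{\mu\in\Pi}c^\mu$ and $P^*=\sup_{\mu\in\Pi}\mathbb P^\mu(\phi)$. The value $v_i$ depends on $\mu$ only through $\mu_i$. Thus $c^*$ is what one obtains by choosing the contract optimally and solving each local game exactly.

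**Problem (Price of Contracts).** Determine which pairs $(c^*,P^*)$ can occur in a network of $n$ components.

Replacing the product by another function of $v(W)$ cannot help, because independent components attain the product.

## 3 The Contract Region

We begin with a dynamic program whose values are staircases. Fix $\mu$, and suppose for now that $\phi$ is decided by the first $d$ letters.

At a history owned by $i$, write a point of $[0,1]^n$ as $(z,w)$, where $z$ is coordinate $i$. For a staircase $B$, let $\operatorname{ht}_B(w)$ be the largest $z$ with $(z,w)\in B$, or $0$ if there is none. Then $\operatorname{vol}B=\int\operatorname{ht}_B(w)\,dw$.

For $|h|=d$, let $D(h)=[0,1]^n$ if $h$ satisfies $\phi$, and $D(h)=\emptyset$ otherwise. For $|h|<d$, let
$$D(h)=\Big\{(z,w):\ (0,w)\in\bigcup_xD(hx),\quad 0\le z\le\sum_xp(x\mid h)\operatorname{ht}_{D(hx)}(w)\Big\}.\tag{1}$$
In words, each component averages the successor regions along its own axis.

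The set $D(h)$ is again a staircase. To list its boxes, choose a nonempty set $X$ of letters and one box $[0,v^x]$ of $D(hx)$ for each $x\in X$. Take side $\sum_{x\in X}p(x\mid h)v_i^x$ in direction $i$, and side $\min_{x\in X}v_j^x$ in each direction $j\ne i$.

Integrating (1) over $w$ gives
$$\operatorname{vol}D(h)=\sum_xp(x\mid h)\operatorname{vol}D(hx).$$
This equation no longer mentions the axis, and it is the usual recursion for the satisfaction probability. Hence
$$\operatorname{vol}D(h_0)=\mathbb P^\mu(\phi).\tag{2}$$
Our main theorem transfers this identity to the contract region and removes the horizon.

**Theorem 1 (Volume Identity).** For every network, all policies $\mu$, and every Borel specification $\phi$,
$$\operatorname{vol}R^\mu=\mathbb P^\mu(\phi).$$
The identity remains true if only inductive contracts are used.

We prove "$\ge$" for finite horizons next. Appendix A completes the proof.

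### 3.1 Assume-Guarantee Interpretation

A point of $D(h)$ can be read as a list of promised success probabilities. When a component moves, only its own promise is revised.

**Lemma 1.** For every $u\in D(h_0)$ there is an inductive contract $W$ with $v(W)\ge u$. Every history in its set $K$ has a one-letter extension in $K$.

*Proof.* We construct $K$ together with a promise $u(h)\in D(h)$ for each $h\in K$ of length at most $d$. Start with $u(h_0)=u$. Suppose that $h\in K$ has length less than $d$ and is owned by $i$, and write $u(h)=(z,w)$. Put $hx$ in $K$ exactly when $(0,w)\in D(hx)$, and in that case set
$$u(hx)=\big(\operatorname{ht}_{D(hx)}(w),\,w\big).$$
By (1), at least one letter is admitted. A member of $K$ of length $d$ has a nonempty region, so it satisfies $\phi$. Add all its extensions to $K$.

Fix a component $j$. Let $Y(h)=u_j(h)$ for $h\in K$. Outside $K$, let $Y(h)=0$ if $j$ is at fault and $Y(h)=1$ otherwise. There are three cases for a step from $h$:

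- If $h\in K$ is owned by $j$, then (1) gives $\sum_xp(x\mid h)Y(hx)\ge Y(h)$.
- If $h\in K$ has another owner, then $Y(hx)\in\{Y(h),1\}$ for every $x$.
- If $h\notin K$, then $Y$ does not change.

So $Y$ is a submartingale up to length $d$ against every environment. At length $d$ it is at most the indicator of $W_j$. Hence $v_j(W)\ge u_j$. ∎

Theorem 1 also gives a way to recognize that a family of contracts cannot be improved.

**Corollary 1.** Let $B\subseteq R^\mu$ be a staircase of volume $\mathbb P^\mu(\phi)$. Then $B$ contains every point of $R^\mu$ whose coordinates are positive.

*Proof.* Suppose such a point $u$ lies outside the closed set $B$. Then $[0,u]\setminus B$ has positive volume, so $\operatorname{vol}R^\mu>\mathbb P^\mu(\phi)$. ∎

In particular, for finite horizons $R^\mu$ and $D(h_0)$ agree on $(0,1]^n$. Nearly optimal contracts then have automata of polynomial size when $n$ is fixed.

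**Corollary 2.** Let $\phi$ be decided in $T$ rounds. Suppose a deterministic automaton with $Z$ states reads the histories of length at most $nT$. Suppose its state determines $|h|$, the distribution $p(\cdot\mid h)$, and, at length $nT$, the truth of $\phi$. For every $u\in R^\mu\cap(0,1]^n$ and integer $M\ge1$, some inductive contract has $v_i\ge u_i-(T+1)/M$ for all $i$, and its set $K$ has a DFA with at most $Z(M+1)^n+1$ states.

*Proof.* In Lemma 1, round every promise down to multiples of $1/M$. It stays in $D(h)$. The process $Y$ loses at most $1/M$ initially and at each of the $T$ moves of $j$. The region $D(h)$ depends only on the automaton state, so it suffices to store that state and the promise, and to add a rejecting sink. ∎

For DFA objectives and policies that depend on time, current states and DFA states, one can take $Z=O(nT|S|^2|Q|)$. Here $S$ and $Q$ are the joint state sets of the components and of the DFAs.

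### 3.2 The Case of a Single Contract

**Theorem 2 (Price of Contracts).** For every network, specification and policy class,
$$c^*\le P^*\le F_n(c^*).\tag{3}$$
The pairs $(c^*,P^*)$ are dense in the subset of $[0,1]^2$ described by (3), already for paths with finite-horizon local DFA objectives. Any policy tuple $\mu$ with $c^\mu=c^*$ satisfies $\mathbb P^\mu(\phi)\ge F_n^{-1}(P^*)$, and this bound is also sharp.

*Proof.* The region $R^\mu$ contains every box $[0,v(W)]$ and lies inside $\{u:\prod_iu_i\le c^\mu\}$. Theorem 1 gives $c^\mu\le\mathbb P^\mu(\phi)\le F_n(c^\mu)$. Taking suprema yields (3). If $c^\mu=c^*$, then $\mathbb P^\mu(\phi)\ge c^*\ge F_n^{-1}(P^*)$. Density and sharpness are proved in Section 4. ∎

The bound does not depend on the horizon or the number of states. For fixed $n$, we have $1-F_n(e^{-\lambda})\sim\lambda^n/n!$ as $\lambda\to0$. In the worst case, a failure probability $\varepsilon\to0$ is therefore certified as $(1+o(1))(n!\,\varepsilon)^{1/n}$.

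### 3.3 The Case of Several Contracts

Theorem 1 strengthens the product rule. If contracts $W^1,\dots,W^k$ are evaluated under the same policies, then
$$\mathbb P^\mu(\phi)\ \ge\ \operatorname{vol}\bigcup_{a=1}^k[0,v(W^a)].\tag{4}$$
The right-hand side uses only the values of $kn$ local games. Let $k(n,\delta)$ be the least $k$ such that, for every $n$-component network, policy tuple and specification, some $k$ contracts make (4) tight to within $\delta$.

**Theorem 3 (Number of Contracts).** For all $n\ge2$ and $0<\delta\le1/40$,
$$\frac12\Big(\frac{\sqrt n}{40\,\delta}\Big)^{n-1}\le k(n,\delta)\le\Big\lceil\frac{\pi\sqrt n}{\delta}\Big\rceil^{n-1}.$$

The proof is in Appendix B.

### 3.4 The Case of Trajectory Contracts

The contracts of Lemma 1 read the joint run. We now ask when each guarantee can concern the trajectory of a single component.

Fix a finite horizon. Let $\phi=\bigwedge_i\phi_i$, where $\phi_i$ is a set of trajectories of $i$, and let each policy read only its own component and its predecessors. Write $\kappa_i(\cdot\mid x)$ for the law of the trajectory of $i$ when the predecessors' trajectories $x$ are supplied as fixed inputs. A *trajectory contract* consists of nonempty sets $L_i\subseteq\phi_i$. Its values are
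$$b_i(L)=\min\big\{\kappa_i(L_i\mid x):x_j\in L_j\text{ for every predecessor }j\text{ of }i\big\}.$$
Let $R_{\rm tr}=\bigcup_L[0,b(L)]$.

**Theorem 4.** Fix the graph, and let $0<\delta<1$.

1. If the graph is acyclic, then $\operatorname{vol}R_{\rm tr}\le\mathbb P^\mu(\phi)$. Equality holds if, in addition, every vertex has at most one predecessor.
2. If some vertex has two predecessors, then some network on the graph has $\mathbb P(\phi)\ge1-\delta$ and $\operatorname{vol}R_{\rm tr}\le\delta$.
3. If the graph has a directed cycle, then some network on it has $\mathbb P(\phi)=\delta$, although $\prod_ib_i(L)\ge1-\delta$ for $L_i=\phi_i$.

In their section "Assume-Guarantee Interpretation", Kazemi et al. state the product bound for a feedback loop with infima over fixed trajectories. Part 3 refutes that statement. Reading their conditioning as ordinary conditional probability does not repair it. If both components draw a fair bit and then reach their goals exactly when the bits agree, both factors are $1$ and the true probability is $1/2$.

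These examples do not affect their dynamic program, whose environment is adaptive. That program has a different limitation, because each of its automata reads only one component.

**Proposition 1.** For all $T\ge1$ and $\delta>0$, there is a network on the single edge $1\to2$ with $\mathbb P(\phi)\ge1-\delta$ and the following property. If the environment of component 2 may choose a trajectory in $L_1$ adaptively, then every trajectory contract has product of values at most $4^{-T}$.

Both proofs are in Appendix C.

### 3.5 Putting It All Together

With one automaton per component, the certificate can be arbitrarily small even for two components that almost always succeed. Contracts on the joint run raise it to at least $F_n^{-1}(P^*)$, and no better general guarantee is possible with one contract. Rule (4) recovers the remaining probability, at the cost given by Theorem 3.

## 4 Case Studies

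Two explicit networks establish the sharpness claims.

### 4.1 Standby Generators

The graph is the path $1\to2\to\dots\to n$. Each component has states *idle*, *on* and *off*, and a single action. Component 1 starts on and the others start idle. The transitions are as follows:

- An idle component turns on if its predecessor is off, and otherwise stays idle.
- A component that is on stays on with probability $r\in(0,1)$, and otherwise turns off.
- The state off is absorbing.

For an integer $m\ge1$, the specification requires that component $n$ is not off at any time up to $T=m+2n-2$.

**Proposition 2.** This network has $c^*=r^m$ and $F_n(r^{m+n})\le P^*\le F_n(r^m)$.

*Proof.* Give each component its own sequence of coins, one for each step that it begins in state on. Let $G_i$ count the successes before the first failure. We may take $G_i=\lfloor\log_rU_i\rfloor$ with $U$ uniform on $[0,1]^n$, so that $G_i\ge k$ exactly when $U_i\le r^k$.

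Component $i$ is first off at time $G_1+\dots+G_i+2i-1$. The specification therefore holds exactly when $\sum_iG_i\ge m$, that is, when $U$ lies in
$$B=\bigcup_{m_1+\dots+m_n=m}[0,(r^{m_1},\dots,r^{m_n})],$$
where the $m_i$ are nonnegative integers. Thus $\operatorname{vol}B=P^*$. The bounds on $P^*$ follow from
$$\Big\{\prod_iu_i\le r^{m+n}\Big\}\subseteq B\subseteq\Big\{\prod_iu_i\le r^m\Big\}.$$

Each of these boxes is achieved by a contract. Put $T_i=m_1+\dots+m_i+2i-2$, and let $L_i$ say that $i$ is not off up to time $T_i$. Take $W_1=L_1$ and $W_i=(L_{i-1}\Rightarrow L_i)$ for $i>1$. Their intersection implies $L_n=\phi$, and $v_1=r^{m_1}$. If the environment satisfies $L_{i-1}$, then $i$ turns on no earlier than time $T_{i-1}+2$, so $G_i\ge m_i$ implies $L_i$. Hence $v_i\ge r^{m_i}$.

We have shown $B\subseteq R^\mu$. By Corollary 1, every value vector with a positive product lies in $B$. Therefore $c^*=r^m$. ∎

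Fix $c\in(0,1)$, set $r=c^{1/m}$, and let $m\to\infty$. Then $c^*=c$ while $P^*\to F_n(c)$. The table gives the resulting worst-case certificates $F_n^{-1}(P^*)$, rounded.

| $P^*$ | $n=2$ | $n=9$ | $n=16$ |
|---|---|---|---|
| $0.99$ | $0.86$ | $0.030$ | $2.8\cdot10^{-4}$ |
| $0.9$ | $0.59$ | $0.0044$ | $1.5\cdot10^{-5}$ |
| $0.5$ | $0.19$ | $1.7\cdot10^{-4}$ | $1.6\cdot10^{-7}$ |

### 4.2 Standby Generators with a Gamble

A weak certificate can also lead the learner to a bad controller. Let $0<c<P<F_n(c)$ and put $c_0=F_n^{-1}(P)$, so that $c_0<c$. Take the preceding network with $r^m=c_0$.

Start component 1 in a copy of the state on that offers a second action, *gamble*. This action leads to an absorbing state *perfect* with probability $c$, and to an absorbing state *wrecked* otherwise. Add the local objective that component 1 is not wrecked up to time $T$. Let $\Pi$ consist of the two deterministic choices.

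Without the gamble, the proof of Proposition 2 applies after adding the new objective to $W_1$. The best certificate is $c_0$, and the success probability tends to $P$ as $m\to\infty$.

With the gamble, the success probability is $c$, and a contract certifies all of it. Let $W_1$ say that component 1 is never off or wrecked. For $i>1$, let $W_i$ say that $i$ is never off if $i-1$ is never off. The values are $(c,1,\dots,1)$.

So $c^*=c$ and $P^*\to P$, which proves density in Theorem 2. Only the gamble attains $c^*$, and its true success probability is $c$. Taking $P$ close to $F_n(c)$ proves the last claim of the theorem.

For a concrete instance, take $c_0=e^{-n/2}$ and $c=0.61^n$. If $N$ is Poisson with mean $n/2$, then
$$1-F_n(c_0)=\Pr[N\ge n]\le2^{-n}\,\mathbb E\,2^N=(\sqrt e/2)^n<0.83^n.$$
For large $m$, an exact learner with the best possible contract chooses a controller that succeeds with probability $0.61^n$. The controller it rejects succeeds with probability at least $1-0.83^n$.

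## 5 Related Work

Inductive circular reasoning goes back to Misra and Chandy (1981), and McMillan (1999) orders obligations within a time step. Namjoshi and Trefler (2010) study completeness without probabilities. Delahaye and Caillaud (2008) prove a product rule for probabilistic contracts and observe that independent components make it tight. That observation concerns one given contract, whereas we optimize over all contracts.

Kwiatkowska et al. (2010) attach probability bounds to assumptions. Komuravelli et al. (2012) obtain a complete rule whose assumptions are probabilistic systems. Our lower bounds concern contracts that are languages, and do not cover those rules. Recent work in multi-agent RL searches over contracts for sure safety (Adalat et al. 2026) or uses them to assign subtasks (Klukas and Neary 2026).

Alon et al. (2022) consider players who miss a target with probability less than $\varepsilon$ when all follow prescribed strategies. They identify a single deviator with error at most $2\sqrt{(n-1)\varepsilon}$, show that order $\sqrt\varepsilon$ is necessary, and raise the question of joint deviations. Yin (2026, Lemma 1), crediting Cardozo, gives the bound $2\sqrt\varepsilon$ for every $n$. For two players a blame rule yields a contract, so these results certify a failure probability of about $4\sqrt\varepsilon$. The sharp value from Theorem 2 is $(1+o(1))\sqrt{2\varepsilon}$. For more players they do not apply, since our environment controls $n-1$ components.

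Several ingredients are classical. In a single round, (1) is rearrangement one coordinate at a time (Blozinski 1981). Recursions on sets of promised values appear in repeated games (Abreu et al. 1990) and in multi-objective stochastic games (Chen et al. 2013). The function $F_n$ is Fisher's (1932) rule for combining $p$-values, and the right-hand side of (4) is the hypervolume indicator (Zitzler and Thiele 1999). Appendix B uses the density of least Fisher information on an interval (see Bickel 1981). To our knowledge, the volume identity and the sharp bounds derived from it are new.

## 6 Conclusion

The probability that a network satisfies its specification equals the volume of its contract region. This identity gives the exact worst-case loss of the product rule, which standby redundancy attains in the limit, and leads to matching bounds on the number of contracts needed to remove the loss. The optimal contracts may read the joint state, so our results describe the limits of the method and do not by themselves give a scalable learner. It remains open which conditions on the dynamics, such as monotonicity, allow local contracts to approach these limits on general graphs.

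## Appendix A: Proof of Theorem 1

**Measurability.** Let $R$ be any union of boxes, and let $R_0$ be the union of their interiors. For every $\theta>1$,
$$R_0\subseteq R\cap(0,1]^n\subseteq\theta R_0.$$
So $R$ is Lebesgue measurable and $\operatorname{vol}R=\operatorname{vol}R_0$. Countably many of the interiors cover $R_0$. Hence $\operatorname{vol}R$ is the supremum of the volumes of its finite subunions.

**Upper bound.** It suffices to prove (4). Let $v^a(h)$ be the value vector of $W^a$ when all games start at $h$, and put $B(h)=\bigcup_{a\le k}[0,v^a(h)]$. If $i$ owns $h$, then
$$v_i^a(h)\le\sum_xp(x\mid h)\,v_i^a(hx),\qquad v_j^a(h)\le v_j^a(hx)\quad\text{for all }j\ne i\text{ and all }x.$$
The first inequality holds because the environment of $i$ can continue almost optimally after each letter. The second holds because the environment of $j$ can choose $x$.

Suppose $(z,w)\in[0,v^a(h)]$. The second inequality gives $\operatorname{ht}_{B(hx)}(w)\ge v_i^a(hx)$ for every $x$. The first then gives $z\le\sum_xp(x\mid h)\operatorname{ht}_{B(hx)}(w)$. Maximizing over $z$ and $a$ and integrating over $w$ yields
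$$\operatorname{vol}B(h)\le\sum_xp(x\mid h)\operatorname{vol}B(hx).$$
If $H_d$ denotes the first $d$ letters of a run drawn from $\mathbb P^\mu$, it follows that $\operatorname{vol}B(h_0)\le\mathbb E\operatorname{vol}B(H_d)$ for all $d$.

An environment can imitate the true components, so $v_i^a(H_d)\le\mathbb P^\mu(W_i^a\mid H_d)$. By Lévy's zero-one law, the right-hand side tends almost surely to the indicator of $W_i^a$. A run outside $\phi$ misses some $W_i^a$ for each $a$. Almost surely on such runs, therefore,
$$\operatorname{vol}B(H_d)\le\sum_a\prod_iv_i^a(H_d)\longrightarrow0.$$
All volumes are at most $1$, so the reverse Fatou lemma gives $\operatorname{vol}B(h_0)\le\mathbb P^\mu(\phi)$.

This argument applies to any finitely branching tree with an owner and a distribution at each node.

**Lower bound.** Let $C\subseteq\phi$ be closed. Let $C_d$ consist of the runs whose first $d$ letters extend to a run in $C$, and let $D_d$ be the root region of (1) for $C_d$. By (2), $\operatorname{vol}D_d\ge\mathbb P^\mu(C)$. The points lying in infinitely many $D_d$ therefore form a set of volume at least $\mathbb P^\mu(C)$.

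Let $u$ be such a point. For infinitely many $d$, Lemma 1 gives a set $K_d$ whose inductive contract for $C_d$ has values at least $u$. Pass to a subsequence along which the membership of each history is eventually constant, and call the limit $K$. It is prefix-closed and contains $h_0$.

Every $h\in K$ lies in some $K_d$ with $d\ge|h|$, and extends within $K_d$ to length $d$. So $h$ is a prefix of a run in $C$. As $C$ is closed, every run that stays in $K$ lies in $C$. Thus $K$ defines an inductive contract for $\phi$.

For each $\ell$, the set $K$ agrees with some $K_d$ on all histories of length at most $\ell$. Against any environment, the probability that $i$ is at fault within $\ell$ letters is therefore at most $1-u_i$. Letting $\ell\to\infty$ gives $v_i\ge u_i$.

The region of the inductive contracts thus has volume at least $\mathbb P^\mu(C)$. A Borel probability measure on a metric space is inner regular with respect to closed sets, so the supremum over $C$ is $\mathbb P^\mu(\phi)$. ∎

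## Appendix B: Proof of Theorem 3

**Upper bound.** Let $g(x)=2\sin^2(\pi x)$ on $[0,1]$, and $g=0$ elsewhere. This is a continuously differentiable density with
$$\int_0^1g'=0,\qquad\int_0^1\frac{(g')^2}{g}=4\pi^2.$$
Let $\Psi$ apply its distribution function to each coordinate of $[0,1]^n$, and put $R'=\Psi^{-1}(R^\mu)$. The set $R'$ is downward closed in $[0,1]^n$. If $X$ has density $f(x)=\prod_ig(x_i)$, then $\Psi(X)$ is uniform, so $\Pr[X\in R']=\mathbb P^\mu(\phi)$.

Set $M=\lceil\pi\sqrt n/\delta\rceil$ and $\eta=1/M$. On each line of the grid $\{\eta,2\eta,\dots,1\}^n$ parallel to the last axis, select the highest point $y$ of $R'$, if there is one. For each selected point choose a contract with $v(W)\ge\Psi(y)$. This uses at most $M^{n-1}$ contracts. Let $B$ be the union of their boxes.

If $X+\eta\mathbf 1\in R'$, then rounding $X$ up to the grid gives a point of $R'$, so $\Psi(X)\in B$. The total variation distance between $X$ and $X+\eta\mathbf 1$ is
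$$\frac12\int|f(x-\eta\mathbf 1)-f(x)|\,dx\le\frac\eta2\int\Big|\sum_i\partial_if\Big|=\frac\eta2\,\mathbb E\Big|\sum_i\frac{g'(X_i)}{g(X_i)}\Big|\le\pi\eta\sqrt n\le\delta.$$
Here the summands $g'(X_i)/g(X_i)$ are independent, with mean $0$ and variance $4\pi^2$. Hence $\operatorname{vol}B\ge\mathbb P^\mu(\phi)-\delta$.

**Lower bound.** Use the standby network with $r^m=e^{-n}$, taking $m$ so large that $P^*\ge F_n(e^{-n})-\delta$. By Proposition 2, every contract's box lies in $H=\{\prod_iu_i\le e^{-n}\}$. Suppose $k$ contracts make (4) tight to within $\delta$. The union $B$ of their boxes then satisfies
$$\operatorname{vol}(H\setminus B)\le2\delta.\tag{5}$$

Let $U$ be uniform, $E_i=-\ln U_i$, and $\Lambda=\sum_iE_i$. Then $U\in H$ exactly when $\Lambda\ge n$. Given $\Lambda=n+s$, the vector $E$ is uniform on a simplex. A nondegenerate box inside $H$ has the form $\{E\ge\alpha\}$ with $\alpha\ge0$ and $\sum_i\alpha_i\ge n$. For $s\ge0$, its conditional probability is
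$$\Big(\frac{(n+s-\sum_i\alpha_i)_+}{n+s}\Big)^{n-1}\le\Big(\frac sn\Big)^{n-1}.$$

For $0\le s\le\sqrt n$, the density of $\Lambda$ at $n+s$ is
$$\frac{n^ne^{-n}}{n!}\cdot\frac{(1+s/n)^ne^{-s}}{1+s/n}\ \ge\ \frac1{e\sqrt n}\cdot\frac{e^{-1/2}}2\ \ge\ \frac1{9\sqrt n}.$$
We used $n!\le e\,n^{n+1/2}e^{-n}$ and $\ln(1+y)\ge y-y^2/2$ for $y\ge0$.

Put $s_0=40\delta\sqrt n\le\sqrt n$, and suppose that $k\le\frac12(n/s_0)^{n-1}$. Then $B$ has conditional probability at most $1/2$ for every $s\in[0,s_0]$. Hence
$$\operatorname{vol}(H\setminus B)\ge\frac{s_0}{18\sqrt n}>2\delta,$$
contradicting (5). ∎

## Appendix C: Proofs for Trajectory Contracts

**Theorem 4, part 1.** On an acyclic graph, the joint law can be generated by drawing whole trajectories $x_i$ from the kernels $\kappa_i$ in topological order. Regard each trajectory as one letter, and append dummy letters. Let $W_i$ say that $x_i\in L_i$ whenever $x_j\in L_j$ for all predecessors $j$. Induction along the order gives $\bigcap_iW_i\subseteq\phi$. The local values in this tree are $b_i(L)$, so the upper bound of Appendix A gives $\operatorname{vol}R_{\rm tr}\le\mathbb P^\mu(\phi)$.

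Now suppose each vertex has at most one predecessor. For $u\in(0,1]^n$, define from the leaves upward
$$L_i(u)=\{x\in\phi_i:\ \kappa_j(L_j(u)\mid x)\ge u_j\text{ for every child }j\text{ of }i\}.$$
Call $u$ *feasible* if $\kappa_\rho(L_\rho(u))\ge u_\rho$ for every root $\rho$. In that case all sets $L_i(u)$ are nonempty, by induction from the roots, and $b(L(u))\ge u$. So feasible points lie in $R_{\rm tr}$.

Let $U$ be uniform and put $q_i(x)=\Pr[x\in L_i(U)]$. The set $L_j(U)$ depends only on the coordinates of proper descendants of $j$. Hence
$$\Pr\big[\kappa_j(L_j(U)\mid x)\ge U_j\big]=\mathbb E\,\kappa_j(L_j(U)\mid x)=\sum_y\kappa_j(y\mid x)\,q_j(y).$$
Different children use disjoint coordinates, so
$$q_i(x)=\mathbf 1[x\in\phi_i]\prod_{j\text{ child of }i}\ \sum_y\kappa_j(y\mid x)\,q_j(y).$$
This is also the recursion for the probability that all objectives in the subtree of $i$ hold when $i$ has trajectory $x$. The same calculation at the roots shows that $U$ is feasible with probability $\mathbb P^\mu(\phi)$.

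In the remaining examples, components ignore unused edges, and objectives that we do not mention are trivial.

**Part 2.** Let $j$ and $k$ be predecessors of $i$. In each of the rounds $1,\dots,T$, both draw a fresh uniform symbol from $\{1,\dots,N\}$. Component $i$ enters an absorbing failure state one round after their symbols agree. Its objective is to avoid that state up to time $T+1$. Then $\mathbb P(\phi)\ge1-T/N$.

Let $\alpha_t$ and $\beta_t$ be the fractions of symbols that occur in round $t$ in some member of $L_j$ and of $L_k$, respectively. If $b_i>0$, these two sets of symbols are disjoint for every $t$. Then
$$b_jb_k\le\prod_t\alpha_t\beta_t\le4^{-T}.$$
Thus $\operatorname{vol}R_{\rm tr}\le F_n(4^{-T})$. Choose $T$ large, and then $N$.

**Part 3.** Let the cycle be $1\to2\to\dots\to\ell\to1$. In round 1, component 1 draws a uniform symbol from $\{1,\dots,N\}$ and stores it. Each other component on the cycle copies the symbol of its predecessor on the cycle.

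In round $\ell+1$, component 1 compares its symbol with the one held by $\ell$ at time $\ell$. It moves to a goal state surely if they differ, and with probability $\delta$ if they agree. Its objective is to reach the goal by time $\ell+1$.

In the network the symbols always agree, so $\mathbb P(\phi)=\delta$. A fixed input trajectory matches the symbol with probability at most $1/N$. So $b_1\ge1-1/N$, and all other values are $1$. Take $N\ge1/\delta$. ∎

**Proposition 1.** For $t=1,\dots,T$, component 2 draws a uniform symbol $y_t\in\{1,\dots,N\}$ in round $t$ and remembers it for one more round. Component 1 draws a uniform symbol $x_t$ in round $t+1$. Component 2 fails in round $t+2$ if $x_t=y_t$, and its objective is not to fail. Then $\mathbb P(\phi)\ge1-T/N\ge1-\delta$ for large $N$.

Deleting trajectories of probability zero from $L_1$ lowers neither value. If none remain, the product is zero. We may therefore regard $L_1$ as a nonempty subset of $\{1,\dots,N\}^T$.

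Build $x^*\in L_1$ letter by letter, each time choosing a letter with the most completions in $L_1$. Let $\alpha_tN$ be the number of letters that extend $x_1^*\cdots x_{t-1}^*$ to a prefix of a word in $L_1$. Step $t$ divides the number of completions by at most $\alpha_tN$. The value of component 1 is thus
$$|L_1|/N^T\le\prod_t\alpha_t.$$

The environment of component 2 follows $x^*$ until some $y_t$ is among the $\alpha_tN$ permitted letters. It then plays $y_t$ and completes the word within $L_1$. Component 2 survives with probability $\prod_t(1-\alpha_t)$. The product of the two values is therefore at most $\prod_t\alpha_t(1-\alpha_t)\le4^{-T}$. ∎
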